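# How Much Shift Can Hide from Every Reference? A Sharp Fifth-Power Law for Sensitivity Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

If a feature has a small Normalised Sensitivity Ratio (NSR) against every reference environment, how far can its distribution have moved? The existing guarantees cover Gaussian mean shifts, where NSR decays like the fourth power of the shift. We answer the question for arbitrary distributions with a finite mean and for any predictor that is additive in the audited feature. Let $\eta$ be the largest NSR over the $K$ references, and let $\varepsilon^2$ be the Gini correlation between the feature's contribution and the environment. We prove
$$\varepsilon^2\le C\,(\eta^{2/5}+K^{-1})$$
with a universal constant, and show that this is optimal up to that constant for all $K\ge3$ and $\eta\le1$. The worst-case decay is therefore a **fifth** power. For a fixed pooled law with a regular density, we also find the exact asymptotic constant. Its smallest value is $8/(15\pi)$, attained by Student's $t_2$ distribution. Finally, we classify the undetected configurations of $K\ge4$ Gaussians with unequal variances.

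## 1 Introduction

Five hospitals feed the same assay into a linear risk score. At four of them the standardised reading is $\mathcal N(0,1)$. The fifth uses another instrument, which halves the spread and raises the mean by about $0.83$. An auditor computes the Normalised Sensitivity Ratio of Vlontzos et al. (2026) and obtains zero. The auditor then tries each of the other hospitals as the reference and obtains zero every time. More patients would not help, because the cancellation holds in the population.

Vlontzos et al. observe that a symmetric shift can defeat a single reference, and they propose the maximum over references, $\mathrm{NSR}^{\max}$, as a safeguard. The example shows that this safeguard can also be defeated. We ask **how large a shift can hide from all references at once**. It is not obvious that there is any useful bound. NSR only checks whether the environments are equally far apart, and the space of distributions has infinitely many dimensions in which to arrange this. We give four results.

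*(i) A distribution-free guarantee.* The squared shift is at most of order $(\mathrm{NSR}^{\max})^{2/5}+1/K$, and both terms are necessary (Theorem 4.1). No density, smoothness or second moment is assumed.

*(ii) The exact constant.* For a fixed regular pooled law $F$ and sufficiently many environments, the least detectable shift of size $\varepsilon$ has $\mathrm{NSR}^{\max}\sim\Lambda(F)\varepsilon^5$. We give $\Lambda(F)$ in closed form and minimise it over $F$ (Theorem 4.2).

*(iii) The Gaussian failure modes.* Among $K\ge4$ Gaussian environments with arbitrary means and variances, exact cancellation can conceal one deviating environment but never two (Theorem 4.3).

*(iv) The number of references.* Using only $k$ random references adds a term of order $1/k$ to the guarantee (Corollary 4.4).

## 2 Related Work

**Sensitivity ratios.** Vlontzos et al. (2026) introduce NSR and prove identification in a linear Gaussian model whose environments differ by a mean shift. In that model they establish an $O(\varepsilon^4)$ upper bound for weak shifts, and they list covariance shifts as outside their scope. We know of no earlier lower bound on NSR beyond that model.

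**Energy statistics.** Our measure of shift is the Gini correlation of Dang et al. (2021). It is closely related to distance components analysis (Rizzo and Székely, 2010) and is used for feature screening by Zhang et al. (2019). These methods compare distances between groups with distances within groups. NSR never uses the latter, so our task is to control the diagonal of a distance matrix from the variability of its other entries. One step uses the U-centring of Székely and Rizzo (2014).

**Equilateral sets and approximation.** Comparing the trace, Hilbert–Schmidt norm and approximate rank of a Gram matrix is a standard way to bound equilateral sets (Alon and Pudlák, 2003). Our adaptive windows follow an idea of Birman and Solomyak (1967). The form of Theorem 4.2 parallels the quantisation formula of Zador (1982). The differential equation identifying the $t_2$ law is classical (see Jones, 2002).

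**Pair correlations.** The sharp lower bound is a linear programming argument in the spirit of Cohn and Elkies (2003). Its extremiser has the "step plus delta" pair correlation shape studied by Torquato and Stillinger (2002). Costin and Lebowitz (2004) realise prescribed pair correlations by renewal processes. We use a Markov renewal process with random masses, and make no claim about realisability with equal masses.

## 3 Problem Setup

**The setting.** There are $K\ge3$ environments, a trained predictor $\hat f$, and a feature $j$ to audit.

**Assumption 1 (Additivity).** $\hat f(x)=g(x_j)+g_0(x_{-j})$ for measurable functions $g$ and $g_0$.

Write $Z_e=g(X_j^{(e)})$, with distribution function $F_e$. The pooled law is $F=\operatorname{avg}_eF_e$, where $\operatorname{avg}$ denotes a uniform average.

**Assumption 2 (Nondegeneracy).** $F$ has a finite first moment and is not a point mass.

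**What NSR sees.** The sensitivity $\mathrm{CSR}_j(e,r)$ is the mean absolute change in $\hat f$ when feature $j$ in environment $e$ is replaced by an independent draw from environment $r$. Under Assumption 1 it equals
$$D_{er}=\mathbb E|Z_e-Z_r'|,$$
where a prime denotes an independent copy. With $m_r=\operatorname{avg}_{e\ne r}D_{er}>0$, put
$$\mathrm{NSR}(r)=\frac{\operatorname{avg}_{e\ne r}(D_{er}-m_r)^2}{m_r^2},\qquad \eta=\mathrm{NSR}^{\max}=\max_r\mathrm{NSR}(r).$$

**The size of a shift.** Let $Z\sim F$ and $h_e=F_e-F$. Norms and inner products of functions are in $L^2(\mathbb R)$. Define
$$G=\int F(1-F)=\tfrac12\mathbb E|Z-Z'|,\qquad \varepsilon^2=\frac{\operatorname{avg}_e\|h_e\|^2}{G}\in[0,1].$$
Then $\varepsilon=0$ exactly when all $F_e$ agree. For small Gaussian mean shifts $\beta_e$ with noise variance $\sigma^2$, we have $\varepsilon^2\sim\operatorname{Var}(\beta)/(2\sigma^2)$. For fixed $K$, our $\varepsilon$ thus has the same order as the shift-to-noise ratio of Vlontzos et al.

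Let $\Gamma_{er}=\langle h_e,h_r\rangle$. Expanding $D_{er}=\int(F_e+F_r-2F_eF_r)$ gives
$$D_{er}=2G+a_e+a_r-2\Gamma_{er},\qquad a_e=\int h_e(1-2F).\tag{1}$$
Throughout, $c$ and $C$ are positive universal constants whose values may change.

## 4 Theoretical Analysis

Assumptions 1 and 2 are in force. Complete proofs are in the appendix.

### 4.1 Distribution-Free Identification

**Theorem 4.1 (Fifth-power law).**

(i) Every configuration of $K\ge3$ environments satisfies $\varepsilon^2\le C(\eta^{2/5}+K^{-1})$.

(ii) For every $K\ge3$ and $t\in[0,1]$, some configuration has $\eta\le t$ and $\varepsilon^2\ge c(t^{2/5}+K^{-1})$.

*Proof sketch.* By (1), small $\eta$ makes the functions $h_e$ nearly orthogonal. Since $F+h_e$ is nondecreasing, a deviation of size $\varepsilon$ is visible in about $1/\varepsilon$ local averages, and the same averages serve every $e$. Many vectors of length $\varepsilon$ in $1/\varepsilon$ dimensions have mean squared inner product at least of order $\varepsilon^4\cdot\varepsilon$. Part (ii) follows from the constructions below. ∎

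**Interpretation.** Once $K\ge C/\varepsilon^2$, a shift of any shape forces $\mathrm{NSR}^{\max}\ge c\varepsilon^5$. Suppose that causal marginals are stable, as Vlontzos et al. assume, and that each spurious feature has $\varepsilon^2>C/K$. Then $\mathrm{NSR}^{\max}$ vanishes exactly on the causal features, with no Gaussian model. In their experiments $K$ behaves like a threshold. For general shifts, $K$ sets the resolution of the audit.

### 4.2 The Least Detectable Shift

Let $p=F'$ be the almost-everywhere derivative of $F$, and define
$$I=\int p^{2/3},\qquad \Lambda(F)=\frac8{15}\,\frac{G^{1/2}}{I^{3/2}}\in(0,\infty].$$
Let $\Psi_F(K,\varepsilon_0)$ be the infimum of $\eta$ over configurations of $K$ environments with pooled law $F$ and shift $\varepsilon\ge\varepsilon_0$. Call $F$ *regular* if it has a positive continuous density on an open interval carrying all its mass.

**Theorem 4.2 (Exact constant).** Fix $F$, and let $\varepsilon_0\to0$ with $K\varepsilon_0^2\to\infty$.

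(i) For every $F$, $\liminf\Psi_F(K,\varepsilon_0)/\varepsilon_0^5\ge\Lambda(F)$.

(ii) For regular $F$, $\Psi_F(K,\varepsilon_0)/\varepsilon_0^5\to\Lambda(F)$. The upper bound needs only $K\varepsilon_0\to\infty$.

(iii) $\Lambda(F)\ge8/(15\pi)$, with equality exactly for Student's $t_2$ law, up to location and scale.

*Proof sketch.* The product of the probabilities of two adjacent intervals is nonnegative. Averaging this inequality over suitable random intervals gives (i). It is tight when the rescaled deviations have covariance $\frac14(1-|t|)_+(1-2|t|)$. We build a random sawtooth with this covariance and turn it into finitely many environments. Part (iii) is Hölder's inequality. ∎

**Interpretation.** The hardest shifts rearrange mass locally, and differently at each site, much like rounding to irregular site-specific grids. They exist even when the pooled data are exactly Gaussian.

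### 4.3 Failure Modes

**Theorem 4.3 (Gaussian classification).** Let $K\ge4$ and $Z_e\sim\mathcal N(\mu_e,v_e)$ with $v_e>0$. Then $\eta=0$ if and only if, after relabelling, $F_1=\dots=F_{K-1}$ and $D_{1K}=D_{12}$.

**Interpretation.** Unequal variances create exactly one new failure mode: a single site offsets its change in mean by a smaller variance.

### 4.4 Reference Selection

**Corollary 4.4 (Random references).** Draw $k$ references independently and uniformly, and let $\eta_k$ be their largest NSR. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\varepsilon^2\le C\Big(\eta_k^{2/5}+\frac1K+\frac{\log(1/\alpha)}k\Big).$$

## 5 Worked Examples

The following are exact calculations. We report no simulations.

### 5.1 Concealed Sites

Choose $\mu\approx0.83$ so that $\mathbb E|\mathcal N(\mu,5/4)|=2/\sqrt\pi=:d$. Such a $\mu$ exists by the intermediate value theorem. Give a fraction $\theta$ of the sites the law $\mathcal N(\mu,1/4)$, and give the rest $\mathcal N(0,1)$.

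Then $D_{er}=d$ unless both sites are of the first kind, in which case $D_{er}=d/2$. So every $\mathcal N(0,1)$ reference has zero NSR. Since $2G=d(1-\theta^2/2)$ and $\varepsilon^2=1-\operatorname{avg}_eD_{ee}/(2G)$,
$$\varepsilon^2=\frac{\theta(1-\theta)}{2-\theta^2}.$$
For $\theta=1/K$, every reference has zero NSR, so
$$\eta=0,\qquad \varepsilon^2=\frac{K-1}{2K^2-1}\ge\frac1{3K}.\tag{2}$$
The five hospitals of Section 1 have $\varepsilon=2/7$. For general $\theta$, we have $\eta_k=0$ with probability at least $(1-\theta)^k$. Hence the last term in Corollary 4.4 also has the right order.

### 5.2 Dependence on the Pooled Law

| Pooled law | $\Lambda(F)$ | Value |
|---|---|---|
| Student $t_2$ | $8/(15\pi)$ | 0.170 |
| Gaussian | $8\sqrt2/(15\cdot3^{3/4}\sqrt\pi)$ | 0.187 |
| Exponential | $16/(45\sqrt3)$ | 0.205 |
| Uniform | $8/(15\sqrt6)$ | 0.218 |

## 6 Conclusion

A small NSR against every reference certifies that an additive feature's contribution is stable in distribution. The largest squared shift that can remain hidden has order $\eta^{2/5}+1/K$, and the fifth-power law has an explicit asymptotic constant.

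The guarantee has three limits. It concerns stability, so a causal reading still needs structural assumptions. It does not cover interactions with the audited feature. Finally, Theorem 4.2 holds the pooled law fixed. We have not proved that $8/(15\pi)$ remains the best constant when $F$ varies with $\varepsilon$, although Theorem 4.1 shows that the exponent is unchanged.

## References

- N. Alon and P. Pudlák. Equilateral sets in $\ell_p^n$. *Geom. Funct. Anal.* 13, 2003.
- F. Baccelli and P. Brémaud. *Elements of Queueing Theory*, 2nd ed. Springer, 2003.
- M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.
- H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.* 157, 2003.
- O. Costin and J. Lebowitz. On the construction of particle distributions with specified single and pair densities. *J. Phys. Chem. B* 108, 2004.
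- X. Dang, D. Nguyen, Y. Chen and J. Zhang. A new Gini correlation between quantitative and qualitative variables. *Scand. J. Stat.* 48, 2021. arXiv:1809.09793.
- M. C. Jones. Student's simplest distribution. *The Statistician* 51, 2002.
- M. Rizzo and G. Székely. DISCO analysis: a nonparametric extension of analysis of variance. *Ann. Appl. Stat.* 4, 2010.
- G. Székely and M. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2014.
- S. Torquato and F. Stillinger. Controlling the short-range order and packing densities of many-particle systems. *J. Phys. Chem. B* 106, 2002.
- A. Vlontzos, G. Papanastasiou, B. Kainz and S. Tsaftaris. From training to deployment: post-hoc causal feature identification via sensitivity ratios. arXiv:2607.25546, 2026.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.
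- S. Zhang, X. Dang, D. Nguyen, D. Wilkins and Y. Chen. Estimating feature-label dependence using Gini distance statistics. arXiv:1906.02171, 2019.

## A Supplementary Material

### A.1 Discussion of Assumptions

**Additivity.** The function $g$ may be nonlinear, and $j$ may be a block of features. Some restriction on interactions is needed. Let $X_1=e$ in environment $e$, let $X_2$ be uniform on $\{1,\dots,K\}$, and take $\hat f=\mathbf 1\{x_1=x_2\}$. Then $\mathrm{CSR}_1(e,r)=2/K$ for all $e\ne r$, although $X_1$ determines the environment.

**One fixed reference is insufficient.** For unit-variance Gaussians with means $0,b,-b,b,-b,\dots$, we have $\mathrm{NSR}(1)=0$ for every $K$, while $\varepsilon\to1$ as $b\to\infty$.

### A.2 Full Proof of Theorem 4.1(i)

Both $\eta$ and $\varepsilon$ are invariant under common translations and rescalings. In A.2 and A.3 we therefore assume that $2G=1$ and that $0$ is a median of $F$. This gives $\mathbb E|Z|\le\mathbb E|Z-Z'|=1$. Since $\varepsilon\le1$, we may assume $\eta\le1/2$. Put
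$$R_e=\mathbb E|Z_e-Z'|,\qquad O=\{e:R_e>4\},\qquad \omega^2=K^{-2}\sum_{e\ne r}\Gamma_{er}^2 .$$
Note that $\Gamma_{ee}\le\int|h_e|\le R_e$ and $\operatorname{avg}_e\Gamma_{ee}=\varepsilon^2/2$.

**Lemma A.1 (Near-orthogonality).** We have $\operatorname{avg}_eR_e^2\mathbf 1_O(e)\le C\eta$ and
$$\omega^2\le\Big(\frac K{K-1}\Big)^2\frac{\eta}{4(1-\eta)}+\frac{C(\varepsilon^2+\eta)}{K^2}.$$

*Proof.* Among symmetric arrays indexed by $e\ne r$, the additive arrays $c_e+c_r$ and the arrays with zero row sums are orthogonal complements. So we may write
$$D_{er}=\bar m+b_e+b_r+U_{er},\qquad \sum_eb_e=0,\qquad\sum_{e\ne r}U_{er}=0\ \text{ for each }r.$$
Here $\bar m=\operatorname{avg}_rm_r\le K/(K-1)$, and $m_r=\bar m+\gamma b_r$ with $\gamma=(K-2)/(K-1)$.

Let $V=\operatorname{avg}_r m_r^2\,\mathrm{NSR}(r)$. The law of total variance gives
$$V=\operatorname{avg}_{e\ne r}U_{er}^2+(2\gamma-\gamma^2)\operatorname{avg}_eb_e^2\ \ge\ \operatorname{avg}_{e\ne r}U_{er}^2+\operatorname{Var}_r(m_r),$$
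where $U^2$ is averaged over all ordered pairs. Also $V\le\eta(\bar m^2+\operatorname{Var}_rm_r)$. Hence $V\le\eta\bar m^2/(1-\eta)$.

The triangle inequality gives $D_{ee}\le2m_e$, so $R_e\le4m_e/3$. For $e\in O$ it follows that $m_e>3\ge2\bar m$, and thus $R_e\le\frac83(m_e-\bar m)$. Since $\operatorname{Var}_r(m_r)\le V$, the first claim follows.

By (1), the off-diagonal part of $\Gamma$ is $-U/2$ plus an additive array $c_e+c_r$. Since $\sum_eh_e=0$, that array has row sums
$$s_r=(K-2)c_r+\sum_ec_e=-\Gamma_{rr}.$$
Its squared norm is $2\sum_rc_rs_r\le2\sum_r\Gamma_{rr}^2/(K-2)$. Therefore
$$\omega^2\le V/4+6K^{-2}\operatorname{avg}_e\Gamma_{ee}^2.$$
Splitting over $O$ and its complement gives $\operatorname{avg}_e\Gamma_{ee}^2\le2\varepsilon^2+C\eta$. ∎

**Lemma A.2 (Local averages).** For $\delta\in(0,1]$ and Borel $B\subset\mathbb R$, there is a positive semidefinite operator $\Theta$ on $L^2$, depending only on $F,\delta,B$, such that
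$$\int_Bh_e^2\le\langle\Theta h_e,h_e\rangle+\delta^3\operatorname{tr}\Theta+2\delta^3(R_e+2)^2\quad\text{for all }e.\tag{3}$$
It satisfies $\|\Theta\|_{\rm op}\le C$ and $\delta\operatorname{tr}\Theta\le C$. For fixed $F$ and $B$,
$$\limsup_{\delta\to0}\delta\operatorname{tr}\Theta\le4\int_Bp^{2/3}.\tag{4}$$

*Proof.* **Step 1 (windows).** Define
$$T_\pm(x)=\sup\{t>0:t\,(F(x\pm t)-F(x))^2\le\delta^3\}\ge\delta^3.$$
Let $k_x^\pm$ be the uniform probability density on the interval between $x$ and $x\pm T_\pm(x)$. Take it to be zero if $T_\pm(x)=\infty$.

For $x<y<x+T_+$, monotonicity of $F_e$ gives
$$h_e(x)\le h_e(y)+F(y)-F(x)\le h_e(y)+(\delta^3/T_+)^{1/2}.$$
Averaging over $y$, and arguing symmetrically on the left, we obtain
$$\pm h_e(x)\le\pm\langle h_e,k_x^\pm\rangle+(\delta^3/T_\pm)^{1/2}.$$
This remains true when $T_+=\infty$ or $T_-=\infty$, because then $F(x)=1$ or $F(x)=0$ respectively. Consequently
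$$h_e(x)^2\le2\sum_\pm\big(\langle h_e,k_x^\pm\rangle^2+\delta^3/T_\pm(x)\big).$$

Put $W=[-\delta^{-3},\delta^{-3}]$ and
$$\Theta=2\sum_\pm\int_{B\cap W}k_x^\pm\otimes k_x^\pm\,dx,\qquad\text{so that}\qquad \operatorname{tr}\Theta=2\sum_\pm\int_{B\cap W}\frac{dx}{T_\pm(x)}.$$
Since $\mathbb E|Z_e|\le R_e+1$, Markov's inequality gives $|h_e(x)|\le(R_e+2)/|x|$. Integrating the square of this bound outside $W$ completes the proof of (3). The $L^2$ boundedness of the Hardy–Littlewood maximal operator gives $\|\Theta\|_{\rm op}\le C$.

**Step 2 (the trace).** We treat $T=T_+$, since $T_-$ is symmetric. We have
$$\delta\int_{B\cap W}\frac{dx}{T}=\int_0^\infty\big|B\cap W\cap\{T<\delta s\}\big|\,\frac{ds}{s^2}.\tag{5}$$
If $T(x)<\delta s$, then $F(x+\delta s)-F(x)>\delta/\sqrt s$. By Fubini and Markov, the set of such $x$ has measure at most $s^{3/2}$. Likewise, its part outside $[-R-\delta s,R]$ has measure at most $s^{3/2}\,\mathbb P(|Z|>R)\le s^{3/2}/R$.

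Taking $R=s^{3/4}$, the measure in (5) is at most
$$\min(s^{3/2},3s^{3/4})+\mathbf 1_{s\ge1}\min(\delta s,2\delta^{-3}).$$
The first term is integrable against $ds/s^2$. The second has integral $\delta(1+\log(2\delta^{-4}))$, which is bounded and tends to zero. Thus $\delta\operatorname{tr}\Theta\le C$.

Now fix $F$ and $s$. If $F$ is differentiable at $x$ and $T(x)<\delta s$ along a sequence $\delta\to0$, then $p(x)\ge s^{-3/2}$. Apply the reverse Fatou lemma on $[-R-1,R+1]$ and let $R\to\infty$, using the tail bound above. This gives
$$\limsup_{\delta\to0}|B\cap\{T<\delta s\}|\le|B\cap\{p\ge s^{-3/2}\}|.$$
In (5), discard the vanishing contribution of the second term and apply reverse Fatou again. The upper limit of (5) is then at most $\int_Bp^{2/3}$, which proves (4). ∎

**Lemma A.3 (Few environments deviate strongly).** For every $\lambda>0$,
$$\operatorname{avg}_e\Gamma_{ee}\mathbf 1\{\Gamma_{ee}>\lambda\}\le C(K^{-1}+\eta+\lambda^{-1/4}\omega).$$

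*Proof.* The set $O$ contributes at most $C\eta$, by Lemma A.1. For $e\notin O$ we have $\Gamma_{ee}\le4$, and Lemma A.2 with $B=\mathbb R$ gives
$$\Gamma_{ee}\le\langle\Theta h_e,h_e\rangle+C_0\delta^2$$
for a universal $C_0\ge2$. For $t<4$, let $S=\{e\notin O:t<\Gamma_{ee}\le2t\}$ and take $\delta^2=t/(2C_0)$. Then $\Gamma_{ee}\le2\langle\Theta h_e,h_e\rangle$ on $S$.

By polar decomposition, $\sum_{e\in S}h_e\otimes h_e=P\Gamma_SP^*$, where $\Gamma_S$ is the Gram matrix on $S$ and $P$ is a partial isometry. The positive semidefinite matrix $\Theta'=P^*\Theta P$ has trace and squared Hilbert–Schmidt norm at most $C/\delta$. Separating the diagonal of $\Gamma_S$ from the rest,
$$\sum_{e\in S}\Gamma_{ee}\le2\operatorname{tr}(\Theta'\Gamma_S)\le C\big(t/\delta+\delta^{-1/2}K\omega\big)\le C\big(t^{1/2}+t^{-1/4}K\omega\big).$$
Sum these geometric series over $t=2^i\lambda<4$, $i\ge0$, and divide by $K$. ∎

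*Proof of Theorem 4.1(i).* Assume $\varepsilon>0$. Lemma A.1 gives $\omega\le C(\sqrt\eta+\varepsilon/K)$. Lemma A.3 with $\lambda=\varepsilon^2/4$ then yields
$$\varepsilon^2/4\le C(K^{-1}+\eta+\varepsilon^{-1/2}\sqrt\eta).$$
Whichever term on the right is largest, the claimed bound follows. ∎

### A.3 Full Proof of Theorem 4.2(iii) and (i)

**Part (iii).** On $\{0<F<1\}$, the function $p/\sqrt{F(1-F)}$ is the almost-everywhere derivative of the nondecreasing function $2\arcsin\sqrt F$. Its integral is therefore at most $\pi$. Hölder's inequality gives
$$I=\int\Big(\frac p{\sqrt{F(1-F)}}\Big)^{2/3}\big(F(1-F)\big)^{1/3}\le\pi^{2/3}G^{1/3}.$$
Equality holds exactly when $F$ is absolutely continuous and $F'\propto(F(1-F))^{3/2}$. Up to location and scale, the solution is $F(x)=\frac12+x/(2\sqrt{2+x^2})$, the $t_2$ law. ∎

**Part (i).** Suppose the claim fails. Then some sequence of configurations with pooled law $F$ has $\varepsilon\ge\varepsilon_0$ and $\eta\le L_0\varepsilon_0^5$, for a constant $L_0<\Lambda(F)$. Theorem 4.1(i) gives $\varepsilon\to0$, and we still have $K\varepsilon^2\to\infty$. Pass to a subsequence along which $\eta/\varepsilon^5\to L\le L_0$.

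**Step 1 (trimming).** Let $\Sigma(x,y)=\operatorname{avg}_eh_e(x)h_e(y)$. Split this sum as $\Sigma_0+\Sigma_1$, where $\Sigma_0$ collects the terms with $\Gamma_{ee}\le\varepsilon$. Lemmas A.1 and A.3 give
$$\|\Sigma_0\|_{\rm HS}^2\le\omega^2+\varepsilon^3/K\le(G^2L+o(1))\varepsilon^5,\qquad \operatorname{tr}\Sigma_1=o(\varepsilon^2).$$
Hence any sequence of Hilbert–Schmidt operators $Q$ with bounded operator norms satisfies
$$\operatorname{tr}(Q\Sigma)\le\|Q\|_{\rm HS}\,(G\sqrt L+o(1))\,\varepsilon^{5/2}+o(\varepsilon^2).\tag{6}$$

**Step 2 (a three-point inequality).** For $a<x<b$, average the inequality $(F_e(x)-F_e(a))(F_e(b)-F_e(x))\ge0$ over $e$. The terms linear in $h_e$ vanish, leaving
$$\Sigma(x,x)\le\Sigma(a,x)+\Sigma(x,b)-\Sigma(a,b)+(F(x)-F(a))(F(b)-F(x)).\tag{7}$$

Fix $M\ge1$. Let $J$ be the set of $x\in[-M,M]$ at which $p(x)\ge1/M$ exists and $|F(y)-F(x)|\le M|y-x|$ for all $y$. These sets increase to $\{p>0\}$, so $\kappa:=\int_{J^c}p^{2/3}\to0$ as $M\to\infty$.

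Fix $s>0$ and put $\delta=s\varepsilon$. Let $(\xi_1,\xi_2)$ have density $6(1-\xi_1-\xi_2)_+$ on the positive quadrant. Its marginal densities are $3(1-y)^2$, its sum has density $6y(1-y)$, and $\mathbb E\xi_1\xi_2=1/20$. For $x\in J$, use (7) with
$$a=x-\delta p(x)^{-2/3}\xi_1,\qquad b=x+\delta p(x)^{-2/3}\xi_2.$$
Take expectations and integrate over $J$. By dominated convergence, the last term of (7) contributes at most $\delta^2(I/20+o(1))$.

**Step 3 (the test kernel).** Let $w(x;\cdot,\cdot)$ be the density of $p(x)^{-2/3}(\xi_1,\xi_2)$ and $w_1(x;\cdot)$ its marginal, both set to zero for $x\notin J$. The other three terms on the right of (7) contribute $\iint_{y>0}q_\delta(x,y)\Sigma(x,x+\delta y)\,dx\,dy$, where
$$q_\delta(x,y)=w_1(x+\delta y;y)+w_1(x;y)-\int_0^yw(x+\delta z;z,y-z)\,dz.$$
These functions are uniformly bounded and have uniformly bounded supports. By continuity of translations they converge in $L^1$, and hence in $L^2$, to
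$$q_0(x,y)=\mathbf 1_J(x)\,p(x)^{2/3}\,k\big(p(x)^{2/3}y\big),\qquad k(y)=6(1-y)_+(1-2y).$$
Since $\int_0^1k^2=24/5$, we have $\|q_0\|_2^2\le24I/5$.

The contribution equals $\operatorname{tr}(Q\Sigma)$ for the symmetric kernel
$$Q(x,x')=\frac1{2\delta}\,q_\delta\big(\min(x,x'),|x-x'|/\delta\big).$$
This kernel is $O(1/\delta)$ and supported on $|x-x'|=O(\delta)$, so its operator norm is bounded for fixed $M$. Moreover
$$\|Q\|_{\rm HS}^2=\frac{\|q_\delta\|_2^2}{2\delta}\le\frac{12I/5+o(1)}{\delta}.$$

**Step 4 (conclusion).** On $J^c$, average (3) over $e$. Here $\operatorname{avg}_eR_e^2\le C$. By (4), $\operatorname{tr}\Theta\le(4\kappa+o(1))/\delta$, and $\|\Theta\|_{\rm HS}^2\le C\operatorname{tr}\Theta$.

Apply (6) to $Q$ and to $\Theta$, and add the bounds on $J$ and $J^c$. Since $\int\Sigma(x,x)\,dx=G\varepsilon^2$, dividing by $\varepsilon^2$ and taking the limit gives
$$G\le\big(\sqrt{12I/5}+C\sqrt\kappa\big)\,G\sqrt{L/s}+(I/20+4\kappa)s^2.$$
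Let $M\to\infty$. If $I=0$, this is already a contradiction. Otherwise choose $s^2=4G/I$. Then $4/5\le\sqrt{12IL/(5s)}$, so
$$L\ge\frac{4s}{15I}=\Lambda(F),$$
which contradicts $L\le L_0$. ∎

### A.4 The Extremal Process

**Lemma A.4 (Random sawtooth).** There is a stationary mean-zero process $H$ with values in $[-2,1]$ such that $H(t)+t$ is nondecreasing and
$$\mathbb EH(0)H(t)=c_*(t):=\tfrac14(1-|t|)_+(1-2|t|).$$

*Proof.* **Step 1 (dynamics).** Just after a jump, the process is at height $1-u$ for a state $u\in[0,1]$. It falls with slope $-1$ for a random time $\tau\in[1,2]$ with
$$S_u(t):=\mathbb P_u(\tau>t)=\frac{(2-t)_+}{t+u}\qquad(t\ge1).$$
Thus $\tau$ has an atom of mass $u/(1+u)$ at $1$. The process then jumps to height $1-u'$. If $\tau=1$, we set $u'=0$. If $\tau=t>1$, we require
$$\mathbb E_u[u'\mid\tau=t]=\frac{S_u(t)}{-S_u'(t)}=\frac{(2-t)(t+u)}{2+u}\in[0,1].$$
Under *rule A*, $u'$ equals this conditional mean. Under *rule B*, $u'$ is Bernoulli with this mean. In both cases the jump size $\tau+u-u'$ is nonnegative, and $H\in[-2,1]$.

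The chain of states is Feller on $[0,1]$, so it has an invariant law. Write $\bar{\mathbb E}$ for expectation when starting at a jump with that law. The Palm inversion formula (Baccelli and Brémaud, 2003, Chapter 1) gives a stationary process through
$$\mathbb E\,\Phi(H)=\frac1{\bar{\mathbb E}\tau}\,\bar{\mathbb E}\int_0^\tau\Phi(H(a+\cdot))\,da\tag{8}$$
for bounded measurable functionals $\Phi$.

**Step 2 (no correlation beyond time one).** Starting at a jump, we claim that $\mathbb E_uH(t)=0$ for all $u$ and all $t\ge1$. Use induction on $\lfloor t\rfloor$. The event $\{\tau\le t-1\}$ is empty when $t<2$. For $t\ge2$ it contributes zero, by restarting at $\tau$.

If $t-1<\tau\le t$, then $H(t)=1-u'-t+\tau$. So a first jump at time $z>1$ in this range contributes the density
$$-(1-t+z)S_u'(z)-S_u(z)=-\frac d{dz}\big[(1-t+z)S_u(z)\big].$$
For $t\ge2$, this integrates to zero over $(t-1,t]$, and $S_u(t)=0$. For $1\le t<2$, the events $\tau>t$, $\tau=1$ and $1<\tau\le t$ together contribute
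$$(1-u-t)S_u(t)+(2-t)(1-S_u(1))+\big[(2-t)S_u(1)-S_u(t)\big].$$
This equals $2-t-(t+u)S_u(t)=0$, proving the claim.

Restarting on $\{\tau\le a\}$ and subtracting now gives $\mathbb E_u[H(a+t);\tau>a]=0$ for $a\ge0$ and $t\ge1$. On $\{\tau>a\}$, the value $H(a)=1-u-a$ is determined by $u$. By (8), the stationary process therefore has mean zero, and its covariance vanishes at all lags $t\ge1$.

**Step 3 (short lags).** For $0\le t\le1$, the variable $H(t)-H(0)+t$ is the total jump in $(0,t]$, and its mean is $t$. That interval contains at most one jump, so the square of the total is the sum of the squared jumps. By stationarity its second moment is proportional to $t$.

The covariance on $[0,1]$ is therefore a quadratic with leading coefficient $1/2$. It vanishes at $1$, so it equals
$$(1-t)(v-t/2),\qquad v=\mathbb EH(0)^2.$$
It suffices to show that $v<1/4$ under rule A and $v>1/4$ under rule B. A mixture of the two stationary laws then has $v=1/4$, and hence covariance $c_*$.

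**Step 4 (the variances).** Before the first jump, $1-H(a)=u+a$. Direct integration gives
$$\mathbb E_u\int_0^\tau(u+a)\,da=1+u,\qquad \mathbb E_u\int_0^\tau(u+a)^2\,da=1+\tfrac32u+u^2.$$
Put $u_1=\bar{\mathbb E}u$ and $u_2=\bar{\mathbb E}u^2$. From (8) and $\mathbb EH(0)=0$, we obtain
$$\bar{\mathbb E}\tau=1+u_1,\qquad v=\frac{u_2+u_1/2}{1+u_1}.$$
So $v-1/4$ has the sign of $4u_2+u_1-1$. Under either rule,
$$u_1=\bar{\mathbb E}\int_1^2S_u(t)\,dt\in\big[3\log\tfrac32-1,\ 2\log2-1\big]\subset\big(\tfrac15,\tfrac25\big).$$
Under rule B we have $u_2=u_1$, so $4u_2+u_1>1$. Under rule A,
$$\mathbb E_u(u')^2=\int_1^2\frac{S_u^2}{-S_u'}=\frac1{3(2+u)}\le\frac16-\frac u{18},$$
so $4u_2+u_1\le\frac23+\frac79u_1<\frac{44}{45}$. ∎

We record that $c_*(0)=1/4$ and $\int c_*^2=1/60$. Thus $\int c_*^2\big/c_*(0)^{5/2}=8/15$.

**Lemma A.5 (Finitely many patterns).** For every $\gamma>8/15$ there are a prime $q$ and Lipschitz functions $\zeta_i$ on $[0,1]$, indexed by $i\in\mathbb F_q$, such that
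$$\zeta_i(0)=\zeta_i(1)=\int_0^1\zeta_i=0,\qquad \operatorname{ess\,inf}\zeta_i'>-1,\qquad\sum_i\zeta_i=0.$$
Moreover, $A_1=\operatorname{avg}_i\|\zeta_i\|^2$ and $A_2=\operatorname{avg}_{i,i'}\langle\zeta_i,\zeta_{i'}\rangle^2$ satisfy $A_2<\gamma A_1^{5/2}$.

*Proof.* Take a large integer $L$. Let $H_L$ be the linear interpolation of $H$ on the grid of mesh $1/L$ in $[0,L]$. Its slopes are at least $-1$. Its covariance is $c_*(s-t)+O(1/L)$ and vanishes for $|s-t|>3$. Put
$$\chi(t)=\min\Big(1,\frac t{\sqrt L},\frac{L-t}{\sqrt L}\Big),\qquad Y=\chi\cdot\Big(H_L-\frac{\int\chi H_L}{\int\chi}\Big).$$
Then $Y$ has zero mean, zero integral and zero end values. Also $Y'\ge-1-3/\sqrt L$, and its covariance is $\chi(s)\chi(t)c_*(s-t)+O(1/L)$ uniformly.

Set $\zeta(t)=Y(Lt)/(L+4\sqrt L)$. Its slopes are bounded below by a constant greater than $-1$. Its covariance operator has trace $(1+o(1))/(4L^2)$ and squared Hilbert–Schmidt norm $(1+o(1))/(60L^5)$. Fix $L$ so large that the latter is less than $\gamma$ times the $5/2$ power of the former.

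The random function $\zeta$ is bounded in a fixed finite-dimensional space of Lipschitz functions. Draw $q$ independent copies and subtract their average from each. By the law of large numbers, the resulting functions have all the stated properties with probability tending to one as $q\to\infty$ through the primes. ∎

### A.5 Full Proofs of Theorems 4.2(ii) and 4.1(ii)

*Proof of Theorem 4.2(ii).* Only the upper bound remains. Fix $\gamma>8/15$, patterns as in Lemma A.5, and $a\in(0,1/4)$. All asymptotics below are as $\delta\to0$.

**Step 1 (blocks).** Let $d(u)=p(F^{-1}(u))$ and $U=[a,\frac12-a]\cup[\frac12+a,1-a]$. Tile each component of $U$ from the left by intervals $[u_b,u_b+\ell_b]$ with $\ell_b=\delta\,d(u_b)^{1/3}$, discarding the incomplete last interval. The number $n$ of blocks satisfies
$$n\delta\to I_a:=\int_Ud(u)^{-1/3}du,$$
and $I_a\to I$ as $a\to0$.

Let $w_b(t)$ be the value of $(1-2u)/d(u)$ at $u=u_b+\ell_bt$. Then $w_b(t)/w_b(0)\to1$ uniformly in $b$ and $t\in[0,1]$. Define
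$$\zeta_{i,b}(t)=\zeta_i(t)-t(1-t)\,\frac{\int_0^1\zeta_iw_b}{\int_0^1z(1-z)w_b(z)\,dz}.$$
Because $\int\zeta_i=0$, the coefficient of the correction tends to zero uniformly. Hence $\zeta_{i,b}'\ge-1$ for small $\delta$.

Put $\psi_{i,b}(x)=\ell_b\,\zeta_{i,b}((F(x)-u_b)/\ell_b)$ when $F(x)$ lies in block $b$, and zero otherwise. Changing variables gives
$$\sum_i\psi_{i,b}=0,\qquad\int\psi_{i,b}(1-2F)=0,\qquad\langle\psi_{i,b},\psi_{i',b}\rangle=\delta^3\big(\langle\zeta_i,\zeta_{i'}\rangle+o(1)\big),\tag{9}$$
uniformly in the indices. Adding one pattern per block to $F$ always produces a distribution function.

**Step 2 (assigning patterns).** We use the standard linear construction of pairwise independent variables. Take the least $\nu$ with $q^\nu\ge n$, distinct vectors $y_b\in\mathbb F_q^\nu$, and offsets $s_b\in\mathbb F_q$. Index $K_0=q^{\nu+1}=O(n)$ environments by $e=(e_0,e')\in\mathbb F_q\times\mathbb F_q^\nu$, and set
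$$i(e,b)=e_0+e'\cdot y_b+s_b,\qquad h_e=\sum_b\psi_{i(e,b),b}.$$
For uniform $e$, the indices $i(e,b)$ are uniform and pairwise independent across blocks. By (9), the pooled law is exactly $F$, every $a_e$ in (1) is zero, and
$$\operatorname{avg}_e\Gamma_{ee}=n\delta^3(A_1+o(1)),\qquad\operatorname{avg}_e\Gamma_{er}^2=\delta^6\sum_b\big(\beta_{i(r,b)}+o(1)\big).$$
Here the numbers $\beta_i=\operatorname{avg}_{i'}\langle\zeta_i,\zeta_{i'}\rangle^2$ have average $A_2$.

Choose the offsets independently and uniformly. For each fixed $r$, the variables $\beta_{i(r,b)}$ are then bounded and i.i.d. Hoeffding's inequality and a union bound over the $O(n)$ references give offsets for which
$$\max_r\sum_b\beta_{i(r,b)}\le nA_2+n^{2/3}.$$

**Step 3 (computing NSR).** Suppose $K\delta\to\infty$, so that $K/K_0\to\infty$. Take $\lfloor K/K_0\rfloor$ copies of this family, and give all remaining environments the law $F$.

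By (1), $D_{er}=2G-2\Gamma_{er}$. Since $\sum_{e\ne r}\Gamma_{er}=-\Gamma_{rr}$, we have $m_r\ge2G$. Therefore
$$G\varepsilon^2=(1+o(1))I_aA_1\delta^2,\qquad\eta\le(1+o(1))\,I_aA_2\delta^5/G^2.$$
Choose $\delta=(1+a)\varepsilon_0\sqrt{G/(I_aA_1)}$. Then $\varepsilon\ge\varepsilon_0$ eventually, and
$$\limsup\Psi_F(K,\varepsilon_0)/\varepsilon_0^5\le(1+a)^5\,\gamma\,G^{1/2}I_a^{-3/2}.$$
Let $a\to0$ and $\gamma\to8/15$. ∎

*Proof of Theorem 4.1(ii).* Apply the upper bound just proved to the standard Gaussian $F$. It gives constants $c_1,C_1>0$ such that $\Psi_F(K,\varepsilon_0)<C_1\varepsilon_0^5$ whenever $\varepsilon_0\le c_1$ and $K\varepsilon_0\ge1/c_1$.

Put $\varepsilon_0=\min(c_1,C_1^{-1/5})\,t^{1/5}$. If $K\varepsilon_0^2\ge1$, both conditions hold, and we obtain a configuration with $\eta\le t$ and $\varepsilon^2\ge(\varepsilon_0^2+1/K)/2$. Otherwise (2) gives a configuration with $\eta=0$ and $\varepsilon^2\ge(\varepsilon_0^2+1/K)/6$. ∎

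### A.6 Full Proof of Theorem 4.3

Since $D$ is symmetric, $\eta=0$ exactly when all its off-diagonal entries agree. Sufficiency follows at once. For necessity, rescale their common value to $1$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $M(z)=\mathbb E|z+\mathcal N(0,1)|$, so that $M'=2\Phi-1$ and $M=2\phi+zM'$. The equation $D_{er}=1$ says that
$$\big(|\mu_e-\mu_r|,\ v_e+v_r\big)=\big(z/M(z),\ M(z)^{-2}\big)\quad\text{for some }z\ge0.$$
The first coordinate has derivative $2\phi/M^2>0$. So this curve is the graph of a function $V$ on $[0,1)$, with slope $-M'/(\phi M)$.

Now $M'$ is strictly increasing and $M'(0)=0$. Also $(\phi M)'=\phi(M'-zM)\le0$, because $M'(z)\le2\phi(0)z\le zM(z)$. Hence $V$ is strictly decreasing and strictly concave.

Sort the means, and let $a,b,c\ge0$ be the successive gaps between $\mu_1,\mu_2,\mu_{K-1},\mu_K$. Pairing these four environments in the three possible ways gives
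$$V(a)+V(c)=V(a+b)+V(b+c)=V(a+b+c)+V(b),$$
since each expression is the sum of their four variances. Strict monotonicity forces $b=0$. Strict concavity then forces $ac=0$.

So at least $K-1$ means coincide. Two environments with equal means have equal variances, by comparison with any third environment. ∎

### A.7 Full Proof of Corollary 4.4

Put $\theta=\log(1/\alpha)/k$. Since $\varepsilon\le1$, we may assume $\theta\le1/2$ and $K\ge6$. Let $\eta_*$ be the least number for which $S=\{r:\mathrm{NSR}(r)\le\eta_*\}$ has at least $(1-\theta)K$ elements. More than $\theta K$ references have NSR at least $\eta_*$, so
$$\mathbb P(\eta_k<\eta_*)\le(1-\theta)^k\le\alpha.$$
It remains to prove $\varepsilon^2\le C(\eta_*^{2/5}+1/K+\theta)$, and for this we may assume $\eta_*\le1/12$.

For $r\in S$, the average of $(D_{er}-m_r)^2$ over $e\in S\setminus\{r\}$ is at most $3\eta_*m_r^2$. The row mean within $S$ is therefore at least $m_r/2$, and the subfamily $S$ has $\mathrm{NSR}^{\max}\le12\eta_*$. Denote its pooled law, scale and shift by $F_S$, $G_S$ and $\varepsilon_S$. Then $G_S\le4G$, and Theorem 4.1 gives $\varepsilon_S^2\le C(\eta_*^{2/5}+1/K)$.

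For the other environments, $\|F_e-F_S\|^2\le\operatorname{avg}_{r\in S}D_{er}$. For each $r\in S$, Cauchy–Schwarz gives
$$K^{-1}\sum_{e\notin S}D_{er}\le m_r\big(\theta+\sqrt{\theta\eta_*}\big).$$
Finally, $\operatorname{avg}_{r\in S}m_r\le6G$. Since $F$ minimises the mean squared distance to the $F_e$,
$$G\varepsilon^2\le\operatorname{avg}_e\|F_e-F_S\|^2\le4G\varepsilon_S^2+6G\big(\theta+\sqrt{\theta\eta_*}\big).$$
The bound follows from $\sqrt{\theta\eta_*}\le\theta+\eta_*$. ∎
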